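# A Structural Model for Exploration vs. Exploitation: Choice Probabilities and Regret of a Patient Logit Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** How does a rational decision maker explore when her choices are subject to utility shocks? We study the standard structural model of learning: a forward-looking Bayesian who plays a multi-armed bandit under i.i.d. logit shocks of a fixed scale $\tau$. For any number of arms and arbitrary independent priors, we give explicit bounds on her choice probabilities as the discount factor tends to one. For Gaussian beliefs, we then let $\tau\to0$ and determine her play, in probability, on every instance with a unique best arm. She first explores at the rate of Thompson Sampling, then over-explores, and is finally driven by the shocks alone. If the smallest reward gap is $\Delta$, the transitions occur at horizons $e^{\Delta/(2\tau)}$ and $e^{\Delta/\tau}$. With two Gaussian arms, her expected regret attains the Lai–Robbins bound during the first phase, after an initial transient. For this it suffices that her planning horizon exceed the elapsed time $T$ by a factor $T^\varepsilon$. Optimization under noise that never shrinks thus produces both an adaptive reduction of exploration and over-exploration.

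## 1. Introduction

There are two main ways to model how people manage the exploration-exploitation (EE) trade-off. The *structural* approach assumes that the decision maker (DM) solves a Bayesian dynamic program in which every option receives a fresh logit shock in each period (Rust 1987, Erdem and Keane 1996). The shocks make the model estimable, but the Gittins index theorem no longer applies. The model is therefore usually solved numerically, on a state space that grows exponentially with the number of options.

The *behavioral* approach specifies the choice rule directly. Ding, Feng, and Rong (2022) propose QCARE, which perturbs an arm's empirical mean by Gaussian noise of size $(k+1)^{-\alpha}$ after $k$ pulls. The *reduction rate* $\alpha=1/2$ gives Gaussian Thompson Sampling. Smaller rates over-explore, with regret of order $(\log T)^{1/(2\alpha)}$. Larger rates under-explore, with nearly linear regret on interior Bernoulli instances. Their experimental subjects tend to over-explore.

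Those authors set the structural model aside, partly because it is hard to solve and partly because it presumes rationality. It also seems to lack the key ingredient of QCARE, since its noise does not shrink with experience. This leaves two questions:

- *Can the choice probabilities of the structural model be described without solving its dynamic program?*
- *Where does that model lie on the EE spectrum, and how much regret does it incur?*

### 1.1. Roadmap and Summary of Contributions

**Roadmap.** We answer both questions for a patient DM. Section 3 states the model. Section 4 bounds the choice probabilities for general priors. Section 5 derives the reduction rate and the regret for Gaussian beliefs. All proofs are in the appendices.

**Modeling contributions.** Theorem 1 places every patient choice probability between two explicit expressions, built from geometric means of the full-information logit probabilities. For Gaussian beliefs and small shocks, Theorem 2 identifies the exponential rate at which exploration declines. The reduction rate of the limiting choice rule equals $1/2$ at first and later falls continuously to zero. The rational model therefore traces out exactly the range $0<\alpha\le 1/2$ of the QCARE spectrum.

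**Technical contributions.** Theorem 3 gives the resulting pull counts, in probability, for any number of arms. Table 1 displays the two-arm case. For two arms we also control the *expected* regret, which requires ruling out rare episodes of lock-in. Theorem 4 does so at every horizon in the patient limit. Theorem 5 obtains the Lai–Robbins constant for discount factors $\beta\ge1-T^{-1-\varepsilon}$.

**Table 1. The three phases of a patient Gaussian learner (two arms, gap $\Delta$, horizon $T=e^{s/\tau}$)**

| | $0<s\le\Delta/2$ | $\Delta/2<s<\Delta$ | $s>\Delta$ |
|---|---|---|---|
| Pulls of the inferior arm | $\dfrac{2\log T}{\Delta^2}$ | $\dfrac{\log T}{2s(\Delta-s)}$ | $T^{1-\Delta/s+o(1)}$ |
| Local reduction rate | $1/2$ | $\dfrac{\Delta-s}{2s}$ | $0$ |

*Note:* The limits are $\beta\uparrow1$ and then $\tau\downarrow0$. Pull counts are given to leading order, in probability. The local reduction rate is defined in (4).

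## 2. Literature Review

**Structural models of learning.** Ching, Erdem, and Keane (2013) survey these models. Lin, Zhang, and Hauser (2015) treat the problem with shocks as a restless bandit and use Whittle's index as a heuristic. Tehrani and Ching (2017) propose a heuristic based on the value of perfect information. The closest analysis is by Cohen and Treetanthiploet (2020), who expand the equivalent entropy-regularized program for small posterior variance at a fixed discount factor. Our bounds hold at every level of uncertainty, which is what a regret analysis needs.

**Undiscounted experimentation.** Bolton and Harris (2000) and Keller and Rady (2020) show that undiscounted experimentation games with a safe arm have equilibria expressible through the expected full-information payoff. The special case of Theorem 1 with one uncertain arm is analogous to their finding, and it can also be derived from the inversion of Hotz and Miller (1993). The main content of Theorem 1 is the case in which several arms are uncertain.

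**Bandit policy design and analysis.** Lai and Robbins (1985) give the optimal logarithmic regret. Cesa-Bianchi et al. (2017) show that myopic softmax choice with a monotone temperature schedule is suboptimal. Our results show that a *forward-looking* softmax with constant temperature is optimal over a long range of horizons. In that range its choice probabilities have the exponential form of the sampling rules of Honda and Takemura (2011) and Bian and Jun (2022). Qu, Namkoong, and Zeevi (2025) connect Thompson Sampling to dynamic programming by changing the objective to squared regret. We keep the standard discounted objective.

**Borrowed tools.** Identity (2) below is an instance of finite dependence (Arcidiacono and Miller 2011). Lemma 1 is an instance of the classical convexity criterion for quasi-arithmetic means (Hardy, Littlewood, and Pólya 1952). The counting argument for Theorem 4 follows Agrawal and Goyal (2017).

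## 3. The Multi-Armed Bandit Problem with Utility Shocks

**Formulation.** There are $N\ge2$ arms. The DM believes that each arm has its own unknown parameter, given which its rewards are i.i.d. with mean $\theta_i$. Her beliefs are independent across arms, are updated by Bayes' rule, and make the rewards integrable. A *state* $S$ is a profile of such beliefs, and $m_i=\mathbb E\theta_i$ is the posterior mean.

For a function $f$ of the state, $P_if$ denotes its expectation after one more observation of arm $i$, drawn from the predictive distribution. The operators $P_i$ commute and leave posterior expectations unchanged.

In each period the DM sees i.i.d. centered standard Gumbel shocks $\epsilon_1,\dots,\epsilon_N$. If she pulls arm $i$, she receives its reward plus $\tau\epsilon_i$. She discounts by $\beta\in[0,1)$. Her value function and choice probabilities satisfy

$$
V=\tau\log\sum_i\exp\Big(\frac{m_i+\beta P_iV}{\tau}\Big),\qquad
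Q_i^\beta=\exp\Big(\frac{m_i+\beta P_iV-V}{\tau}\Big). \tag{1}
$$

We call any limit point $Q(S)$ of $Q^\beta(S)$ as $\beta\uparrow1$ a vector of *patient choice probabilities*. Our results hold for every limit point.

**The Gaussian learner.** This DM has $\mathcal N(0,1)$ priors and believes that rewards are normal with unit variance. After $k_i$ pulls, her belief about $\theta_i$ is $\mathcal N(m_i,1/n_i)$, where $n_i=k_i+1$ and $m_i$ is the sum of the observed rewards divided by $n_i$. These are the state variables of QCARE.

**Regret.** An instance $\Theta$ specifies the true reward distributions, which need not be normal. Their means are $\mu_i$. Arm 1 is the unique best arm, and $\Delta_i=\mu_1-\mu_i$. Let $k_i(T)$ count the pulls of arm $i$ in the first $T$ periods. The regret is $\mathcal R^\Theta(T)=\sum_i\Delta_i\mathbb E_\Theta[k_i(T)]$. It counts rewards only and excludes the shocks.

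## 4. Choice Probabilities of a Patient Learner

### 4.1. Explicit Bounds

A DM who knew $\theta$ would choose arm $i$ with probability $q_i=e^{\theta_i/\tau}/\sum_je^{\theta_j/\tau}$. Let $\ell_i=\mathbb E[-\log q_i]$. We begin with two properties that hold for every discount factor.

**Proposition 1 (Basic properties).** *Let $a_i^\beta=-\log Q_i^\beta$. At every state, $0<a_i^\beta\le\ell_i$, and for $i\ne j$,*

$$
a_i^\beta+\beta P_ia_j^\beta=a_j^\beta+\beta P_ja_i^\beta+(1-\beta)\frac{m_j-m_i}{\tau}. \tag{2}
$$

Let $\mathbb E_i$ average over $\theta_i$ only, and let $\mathbb E_{-i}$ average over the other means. Define the geometric means $G_if=\exp(\mathbb E_i\log f)$ and $G_{-i}f=\exp(\mathbb E_{-i}\log f)$, and set

$$
\underline Q_i=1-G_i\big[\,1-G_{-i}\,q_i\,\big].
$$

**Theorem 1 (Explicit bounds).** *For every $N\ge2$, $\tau>0$, and state, the patient choice probabilities satisfy*

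$$
\underline Q_i\le Q_i\le1-\sum_{j\ne i}\underline Q_j .
$$

*The bounds coincide if at most one arm is uncertain. For two arms they read*

$$
1-G_2\big[1-G_1q_2\big]\ \le\ Q_2\ \le\ G_1\big[1-G_2(1-q_2)\big]. \tag{3}
$$

### 4.2. Interpretation and Discussion

**No dynamic program.** The bounds depend only on the current beliefs about the means. They do not involve the informativeness of future observations. The two sides of (3) apply the same two averaging operations in opposite orders.

**Why exploration declines.** Suppose there are two arms and $\theta_1$ is known. Then (3) gives

$$
Q_2=1-\exp\Big(-\mathbb E\log\big(1+e^{(\theta_2-\theta_1)/\tau}\big)\Big).
$$

The expectation is a smoothed version of $\mathbb E(\theta_2-\theta_1)_+/\tau$, which suggests the following intuition. The shocks will eventually lead the DM to take any given number of samples of arm 2, so she decides only *when* to take the next one. Waiting lets her take it under a favorable shock, but costs $\mathbb E(\theta_2-\theta_1)_+$ per period. As evidence against arm 2 accumulates, waiting becomes cheap, and she holds out for ever larger shocks.

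## 5. Theoretical Characterizations of the Gaussian Learner

Throughout this section the DM is the Gaussian learner.

### 5.1. The Reduction Rate of Exploration

With $Z$ standard normal, define

$$
\lambda(n,d)=\mathbb E\log\Big(1+e^{(Z/\sqrt n-d)/\tau}\Big),\qquad
J(\kappa,d)=\begin{cases}\kappa d^2/2,&\kappa d\le1,\\ d-\dfrac1{2\kappa},&\kappa d>1.\end{cases}
$$

Fix $0<\gamma<\Gamma$. Call a state *regular* if $n_j\ge\tau^{-1/4}$ for all $j$, and $d_j:=m_1-m_j\in[\gamma,\Gamma]$ for all $j\ge2$.

**Theorem 2 (Choice rule).** *Fix $N\ge2$. As $\tau\downarrow0$, the patient choice probabilities satisfy the following, uniformly over regular states.*

*(i) For every $i\ge2$,*

$$
\min\Big\{J(\tau n_i,d_i),\ \min_{j\ge2}d_j\Big\}-o(1)\ \le\ -\tau\log Q_i\ \le\ J(\tau n_i,d_i)+o(1).
$$

*In particular, $-\tau\log(1-Q_1)=\min_{i\ge2}J(\tau n_i,d_i)+o(1)$.*

*(ii) If also $n_1\ge\tau^{-3}$ and all $n_j\ge\tau^{-3/4}$, then*

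$$
\sum_{i\ge2}\big|Q_i-\lambda(n_i,d_i)\big|=o\Big(\sum_{i\ge2}\lambda(n_i,d_i)\Big).
$$

For two arms with $\tau n_2d_2\le1$, part (i) gives $Q_2=\exp(-n_2d_2^2/2+o(1/\tau))$. This is the rate of Thompson Sampling against a well-known leader.

Ding, Feng, and Rong (2022) identify $\alpha$ with the slope of $\frac12\log\log(1/Q_2)$ in the logarithm of the smaller pull count. For the limiting rule in Theorem 2, the slope in $\log n_2$ is

$$
\alpha(\kappa,d):=\frac12\,\frac{\partial\log J}{\partial\log\kappa}
=\begin{cases}1/2,&\kappa d\le1,\\ 1/(4\kappa d-2),&\kappa d>1.\end{cases} \tag{4}
$$

It takes every value in $(0,1/2]$ and no other.

### 5.2. The Regret Landscape

Let $\Delta_{\min}=\min_{i\ge2}\Delta_i$.

**Theorem 3 (Three phases).** *Fix $N\ge2$, $s>0$, and an instance with integrable rewards and a unique best arm. Put $T=\lceil e^{s/\tau}\rceil$. Let $\beta\uparrow1$ and then $\tau\downarrow0$. The following limits hold in probability.*

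*(i) If $s<\Delta_{\min}$, then for every $i\ge2$,*

$$
\frac{k_i(T)}{\log T}\longrightarrow
\begin{cases}2/\Delta_i^2,&s\le\Delta_i/2,\\[2pt] 1/\big(2s(\Delta_i-s)\big),&s>\Delta_i/2.\end{cases}
$$

*(ii) If $s\ge\Delta_{\min}$, then $\log\big(\sum_{i\ge2}k_i(T)\big)/\log T\to1-\Delta_{\min}/s$.*

Here $X\to x$ means that $\lim_{\tau\downarrow0}\limsup_{\beta\uparrow1}\Pr(|X-x|>\varepsilon)=0$ for every $\varepsilon>0$. The constant $2/\Delta_i^2$ is the Lai–Robbins constant for unit-variance normal rewards. The constant in the second case is strictly larger.

Convergence in probability does not exclude the rare lock-in that harms under-exploring policies. For two arms we can exclude it. Call an instance *standard* if its means lie in $[0,1]$ and its centered rewards are sub-Gaussian with variance proxy 1. This covers rewards supported on $[0,1]$, as well as unit-variance normal rewards with such means.

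**Theorem 4 (Expected regret).** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon<\infty$ such that, for every standard two-arm instance with gap $\Delta$, every $\tau\in(0,1]$, and every $T\ge1$,*

$$
\limsup_{\beta\uparrow1}\mathcal R^\Theta(T)\le
\frac{(2+\varepsilon)\log(eT/\tau)+C_\varepsilon\log(e/\Delta)}{\Delta}
+eT\Delta\exp\Big(-\frac{\Delta}{(2+\varepsilon)\tau}\Big).
$$

*In particular, the left side is $O\big(\sqrt{T\log(eT/\tau)}+\tau T\big)$ uniformly over these instances.*

**Insights from the analysis.** The policy does not depend on $T$. Yet on a fixed two-arm normal instance it meets the Lai–Robbins bound $2\log T/\Delta$ whenever $\log(1/\tau)\ll\log T\le\Delta/((2+\varepsilon)\tau)$. Theorem 3 shows that the upper threshold $\Delta/(2\tau)$ is sharp.

The shocks are essential. Without them the DM follows the Gittins index, which is $m_i+\Phi^{-1}(\beta)/\sqrt{n_i}+o(1)$ as $\beta\uparrow1$ (Russo 2021). In the patient limit she then always pulls a least-sampled arm and has linear regret. By Theorem 4, shocks of any scale $\tau=T^{-b}$ with fixed $b>0$ already make her regret logarithmic.

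### 5.3. Key Proof Steps and Intuition

As $\beta\uparrow1$, the rewards drop out of (2). What remains says that the expected log-probability of pulling $i$ and then $j$ equals that of pulling $j$ and then $i$. We use this fact twice.

First, it yields a nonlinear inequality involving only arm $i$'s choice probability. A comparison principle for that inequality improves the bound $Q_i\ge e^{-\ell_i}$ by one future observation of arm $i$ at a time. The limit is $\underline Q_i$.

Second, it lets us move an upper bound on $Q_i$ between states by sampling the *other* arms. Each step costs at most the slack in the sampled arm's lower bound. For Theorem 2 we choose a path of total slack $o(1/\tau)$ that ends where a simple upper bound is sharp.

### 5.4. From the Patient Limit to Discount Factors Below One

The first phase does not require $\beta\uparrow1$ to be taken first.

**Theorem 5 (Finite patience).** *Fix $\varepsilon\in(0,1)$ and a standard two-arm instance with gap $\Delta$. Along any sequence of $(T,\tau,\beta)$ with $T\to\infty$,*

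$$
\log^4(e/\tau)\le\log T\le\frac{(1-\varepsilon)\Delta}{2\tau},\qquad 0<1-\beta\le T^{-1-\varepsilon},
$$

*we have $\limsup\mathcal R^\Theta(T)/\log T\le2/\Delta$.*

For example, $\tau=1/\log^2T$ and $\beta=1-T^{-2}$ eventually meet these conditions on every such instance.

## 6. Conclusion

The structural and behavioral accounts of exploration are closer than their definitions suggest. A patient Gaussian learner with small, constant logit shocks reduces exploration at the Thompson Sampling rate, and then departs from that rate in the direction of over-exploration.

Three limitations remain. For $N\ge3$ we prove convergence in probability in the patient limit, but no sharp bound on expected regret. We do not prove that the patient choice probabilities are unique when several arms are uncertain. Finally, (4) describes the limiting choice rule and not an estimate from data. Whether this mechanism explains behavior in short laboratory tasks is an empirical question.

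## References

Agrawal S, Goyal N (2017) Near-optimal regret bounds for Thompson sampling. *J. ACM* 64(5).

Arcidiacono P, Miller RA (2011) Conditional choice probability estimation of dynamic discrete choice models with unobserved heterogeneity. *Econometrica* 79(6).

Bian J, Jun KS (2022) Maillard sampling: Boltzmann exploration done optimally. *AISTATS*.

Bolton P, Harris C (2000) Strategic experimentation: The undiscounted case. *Incentives, Organization, and Public Economics* (Oxford University Press).

Cesa-Bianchi N, Gentile C, Lugosi G, Neu G (2017) Boltzmann exploration done right. *NeurIPS*.

Ching AT, Erdem T, Keane MP (2013) Learning models: An assessment of progress, challenges, and new developments. *Marketing Sci.* 32(6).

Cohen SN, Treetanthiploet T (2020) Asymptotic randomised control with applications to bandits. arXiv:2010.07252.

Ding J, Feng Y, Rong Y (2022) A behavioral model for exploration vs. exploitation: Theoretical framework and experimental evidence. arXiv:2207.01028, revised version.

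Erdem T, Keane MP (1996) Decision-making under uncertainty: Capturing dynamic brand choice processes in turbulent consumer goods markets. *Marketing Sci.* 15(1).

Hardy GH, Littlewood JE, Pólya G (1952) *Inequalities*, 2nd ed., Chapter III (Cambridge University Press).

Honda J, Takemura A (2011) An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Machine Learn.* 85(3).

Hotz VJ, Miller RA (1993) Conditional choice probabilities and the estimation of dynamic models. *Rev. Econom. Stud.* 60(3).

Keller G, Rady S (2020) Undiscounted bandit games. arXiv:1909.13323.

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6(1).

Lin S, Zhang J, Hauser JR (2015) Learning from experience, simply. *Marketing Sci.* 34(1).

Qu Y, Namkoong H, Zeevi A (2025) A broader view of Thompson sampling. arXiv:2510.07208.

Russo D (2021) A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. *Oper. Res.* 69(1).

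Rust J (1987) Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. *Econometrica* 55(5).

Tehrani SS, Ching AT (2017) A heuristic approach to explore: Value of perfect information. Working paper, University of Toronto.

## Appendix A. Proofs for Section 4

Expectations without the subscript $\Theta$ are taken under the DM's beliefs. "Sampling" an arm means drawing from its predictive distribution and updating the state.

Let $\psi(x)=-\log(1-e^{-x})$ for $x>0$. This function is convex, decreasing, and its own inverse, and $|\psi'(x)|\ge e^{-x}$. Put $x_i=-\log q_i$, so that $\ell_i=\mathbb Ex_i$, and note that $\psi(x_i)\le x_j$ for $j\ne i$. By Jensen's inequality,

$$
A_i:=-\log\underline Q_i=\psi\big(\mathbb E_i\psi(\mathbb E_{-i}x_i)\big)\le\ell_i .
$$

Fix an arbitrary sequence $\beta\uparrow1$. Let $a_i^+$ and $a_i^-$ be the pointwise upper and lower limits of $a_i^\beta$ along it.

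**Proof of Proposition 1.** Let $F=\tau\,\mathbb E\log\sum_je^{\theta_j/\tau}$. Value iteration started from $V_0=m_1/(1-\beta)$ increases to $V$. It preserves the inequalities $P_iV_n\ge V_n$ and $(1-\beta)V_n\le F$. Indeed, log-sum-exp is convex and increasing, the $P_i$ commute, $P_im_j=m_j$, and $P_iF=F$. Hence

$$
\tau a_i^\beta=(1-\beta)V-m_i-\beta(P_iV-V)\le F-m_i=\tau\ell_i .
$$

Positivity follows because the other arms have positive probability. Finally, (1) gives

$$
\tau(a_i^\beta+\beta P_ia_j^\beta)=V-m_i-\beta m_j-\beta^2P_iP_jV.
$$

Exchanging $i$ and $j$ and subtracting yields (2). ∎

**Lemma 1 (Concavity).** *Let $U,W$ be independent, and let $f=f(U,W)>0$ with $f$ and $\psi(f)$ integrable. Then*

$$
\mathbb E_W\,\psi\big(\mathbb E_U\psi(f)\big)\le\psi\big(\mathbb E_U\psi(\mathbb E_Wf)\big).
$$

*In particular, $P_jA_i\le A_i$ for $j\ne i$.*

**Proof.** By truncation, we may assume that $f$ is bounded away from $0$ and $\infty$. It suffices to show that $M(x)=\psi(\mathbb E\psi(x))$ is concave in the random variable $x$. Differentiating $\psi(M)=\mathbb E\psi(x)$ twice in a bounded direction $h$, and using $\psi'(x)^2/\psi''(x)=e^{-x}$, gives

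$$
\psi'(M)M''=\mathbb E[\psi''(x)h^2]-e^{M}\big(\mathbb E[\psi'(x)h]\big)^2 .
$$

By Cauchy–Schwarz, $(\mathbb E[\psi'(x)h])^2\le\mathbb E[e^{-x}]\,\mathbb E[\psi''(x)h^2]$. By Jensen's inequality,

$$
\mathbb Ee^{-x}=\mathbb E[1-e^{-\psi(x)}]\le1-e^{-\psi(M)}=e^{-M}.
$$

Thus $\psi'(M)M''\ge0$, so $M''\le0$. For the last claim, take $U=\theta_i$, let $W$ be the next observation of arm $j$, and let $f$ be $\mathbb E_{-i}x_i$ at the updated state. ∎

**Lemma 2 (Comparison).** *Fix $i$. Let $a$ and $B$ be positive functions of the state with $a\le\ell_i$ and $P_jB\le B$ for all $j\ne i$. Suppose that on a set $\mathcal D$ of states,*

$$
a-\psi(a)\le\max_{j\ne i}P_ja-\psi(B). \tag{5}
$$

*Starting from $S_0\in\mathcal D$, repeatedly sample an arm attaining the maximum. Let $\rho$ be the exit time from $\mathcal D$. Then $a(S_0)\le B(S_0)+\mathbb E[x_i;\rho<\infty]$.*

**Proof.** Put $u=(a-B)_+\le\ell_i$. Where $u>0$, we have $\psi(B)-\psi(a)\ge e^{-\ell_i}u$. Hence (5) gives $(1+e^{-\ell_i})u\le P_ju$ on $\mathcal D$ for the sampled arm $j$. Therefore, for all $n$,

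$$
u(S_0)+\mathbb E\sum_{t<n\wedge\rho}e^{-\ell_i(S_t)}u(S_t)\le\mathbb E\,u(S_{n\wedge\rho})\le\ell_i(S_0).
$$

The process $\ell_i(S_t)$ consists of conditional expectations of $x_i$. It is thus uniformly integrable and has a finite limit. The series above converges almost surely, so $u(S_t)\to0$ on $\{\rho=\infty\}$. Letting $n\to\infty$ gives

$$
u(S_0)\le\mathbb E[\ell_i(S_\rho);\rho<\infty]=\mathbb E[x_i;\rho<\infty].\qquad∎
$$

**Proof of Theorem 1.** By Proposition 1, at each fixed state,

$$
a_i^\beta-a_j^\beta=P_ja_i^\beta-P_ia_j^\beta+o(1)\qquad(\beta\uparrow1). \tag{6}
$$

We also have $\sum_{j\ne i}\exp(a_i^\beta-a_j^\beta)=\exp(a_i^\beta-\psi(a_i^\beta))$. Convexity of log-sum-exp gives $\sum_{j\ne i}\exp(-P_ia_j^\beta)\le\exp(-P_i\psi(a_i^\beta))$. Combining these facts,

$$
a_i^\beta-\psi(a_i^\beta)\le\max_{j\ne i}P_ja_i^\beta-P_i\psi(a_i^\beta)+o(1).
$$

Since $\psi(\ell_j)\le a_i^\beta\le\ell_i$, Fatou's lemma applies to both expectations. Thus $a=a_i^+$ satisfies

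$$
a-\psi(a)\le\max_{j\ne i}P_ja-P_i\psi(a). \tag{7}
$$

Define $B_K=\psi(P_i^K\psi(\ell_i))$. Apply Lemma 1 with $U$ the next $K$ observations of arm $i$, $W$ the next observation of arm $j$, and $f$ the updated $\ell_i$. This shows $P_jB_K\le B_K$ for $j\ne i$.

We claim that $a\le B_K$ at all states. For $K=0$ this is Proposition 1. If it holds for $K-1$, then $P_i\psi(a)\ge P_i\psi(B_{K-1})=\psi(B_K)$. So (7) implies (5) with $B=B_K$ at every state, and Lemma 2 gives $a\le B_K$.

The sample averages of arm $i$ converge to $\theta_i$. By martingale convergence, the value of $\ell_i$ after $K$ observations of arm $i$ therefore tends to $\mathbb E_{-i}x_i$. Fatou's lemma gives

$$
\psi(a)\ge\liminf_KP_i^K\psi(\ell_i)\ge\psi(A_i).
$$

Hence $a_i^+\le A_i$, which is the lower bound. The upper bound and (3) follow from $\sum_jQ_j=1$.

If only arm $i$ is uncertain, then $\underline Q_i=1-G_i(1-q_i)$ and $\underline Q_j=G_iq_j$ for $j\ne i$. The ratios $q_j/(1-q_i)$ are then constants that sum to one, so $\sum_j\underline Q_j=1$. ∎

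## Appendix B. Proofs of Theorems 2 and 3

Assume $\tau\le1$. Write $\phi(z)=\log(1+e^z)$, $\bar\Phi=1-\Phi$, and $I(n,d)=J(\tau n,d)/\tau$. For $d>0$, the function $J$ is strictly increasing in both arguments and 1-Lipschitz in $d$, and

$$
d-1/(2\kappa)\le J(\kappa,d)\le d .
$$

Positive constants $c,C$ may change between lines and never depend on $\tau$.

**Lemma 3 (Gaussian estimates).** *(i) The function $\lambda(n,d)$ decreases in $n$ and $d$. For $d>0$,*

$$
\frac{c\,e^{-I(n,d)}}{1+\sqrt{d/\tau}}\le\lambda(n,d)\le\frac{e^{-I(n,d)}}{\min\{1,\tau nd\}} .
$$

*(ii) At any state, let $M=\max_{j\ne i}\big(m_j+\sqrt{2\log(1/\tau)/n_j}\big)$ and $h=(M-m_i)_+$. Then*

$$
A_i\le C+\min\Big\{n_ih^2,\ I(n_i,h)+\log\big(1+\sqrt{h/\tau}\big)\Big\},
$$

*where $C$ depends only on $N$.*

**Proof.** Monotonicity holds because $\phi$ is increasing and convex. For the upper bound in (i), use $\phi(z)\le e^{rz}/r$ with $r=\min\{1,\tau nd\}$.

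For the lower bounds, let $p(n,d)=\mathbb E\exp(-(d-Z/\sqrt n)_+/\tau)$. For $0\le y\le d$,

$$
p(n,d)\ge e^{-(d-y)/\tau}\,\bar\Phi(y\sqrt n).
$$

Take $y=d$ or $y=\min\{d,1/(\tau n)\}$, and use $\bar\Phi(z)\ge ce^{-z^2/2}/(1+z)$ for $z\ge0$. This gives

$$
p\ge ce^{-nd^2}\qquad\text{and}\qquad p\ge ce^{-I(n,d)}/(1+\sqrt{d/\tau}).
$$

Since $\phi(z)\ge(\log2)\min\{1,e^z\}$, part (i) follows.

For (ii), note that

$$
x_i\le\log N+\frac1\tau\Big[(M-\theta_i)_++\sum_{j\ne i}(\theta_j-M)_+\Big],\qquad \mathbb E(\theta_j-M)_+\le\tau .
$$

By Jensen's inequality, $\underline Q_i\ge\mathbb E_i\exp(-\mathbb E_{-i}x_i)\ge c\,p(n_i,h)$. ∎

At regular states, write $\lambda_l=\lambda(n_l,d_l)$ and $\Lambda=\sum_{l\ge2}\lambda_l$. Lemma 3 gives, uniformly over these states,

$$
\log\lambda_l=-I(n_l,d_l)+O(\log(1/\tau)),\qquad c\min\{n_l,1/\tau\}\le I(n_l,d_l)\le Cn_l . \tag{8}
$$

Define the *slack* $\sigma_j=A_j-a_j^-$. By Theorem 1, $0\le\sigma_j\le A_j$.

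**Lemma 4 (Moving between states).** *Sample arms $j_0,j_1,\dots$, all different from $i$, adaptively until a bounded stopping time $\rho$. Then*

$$
a_i^-(S_0)\ge\mathbb E\,a_i^-(S_\rho)-\mathbb E\sum_{t<\rho}\sigma_{j_t}(S_t).
$$

**Proof.** By (6) and Fatou's lemma, $a_i^-\ge a_j^--P_ia_j^++P_ja_i^-$. Theorem 1 and Lemma 1 give $P_ia_j^+\le P_iA_j\le A_j$. So $a_i^-\ge P_ja_i^--\sigma_j$, and we iterate. ∎

**Lemma 5 (Small slack).** *Consider regular states with $n_1\ge\tau^{-3}$, and let $j\ge2$ maximize $\lambda_j$. For small $\tau$,*

$$
\ell_1\le e^\tau\Lambda,\qquad \underline Q_l\ge\chi\lambda_l\quad(l\ge2),\qquad\sigma_j\le C\log(1/\tau),
$$

*where $\chi\ge c\tau$. If all $n_l\ge\tau^{-3/4}$, then $\chi\to1$ and $\sigma_j\to0$ uniformly.*

**Proof.** Put $z_l=(\theta_l-m_1)/\tau$ and $\zeta=1/(2\tau^2n_1)\le\tau$. Put $b=e^\zeta\Lambda$, which tends to zero by (8). Concavity of $w\mapsto\log(1+w)$ gives

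$$
\mathbb E\phi\big((\theta_l-\theta_1)/\tau\big)\le\mathbb E\phi(z_l+\zeta)\le e^\zeta\lambda_l .
$$

Since $x_1\le\sum_{l\ge2}\phi((\theta_l-\theta_1)/\tau)$, we get $\ell_1\le b$. Similarly,

$$
x_l\le\phi\big((\theta_1-\theta_l)/\tau\big)+\sum_{k\ne1,l}\phi\big((\theta_k-\theta_1)/\tau\big),
$$

so $\mathbb E_{-l}x_l\le\phi(\zeta-z_l)+b$. For every real $w$,

$$
\psi\big(\phi(-w)+b\big)=\log\frac{1+e^w}{1+(1-e^{-b})e^w}\ge\phi(w)-\phi(w+\log b).
$$

With $H(y)=\mathbb E\phi(z_l-y)$, it follows that

$$
\psi(A_l)\ge H(\zeta)-H\big(\zeta+\log(1/b)\big).
$$

The function $\phi$ is log-concave, being the integral of the logistic distribution function. Its Gaussian convolution $H$ is therefore log-concave too. At $y=-d_l/\tau<0$, the variable $z_l-y$ is centered, so $-H'(y)=1/2$ and $H(y)\le\log2+1/(\tau\sqrt{n_l})$. Hence on $[0,\infty)$,

$$
-H'/H\ge r:=\tfrac14\min\big\{1,\ \tau\min_k\sqrt{n_k}\big\}.
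$$

Since $H(\zeta)\ge e^{-\zeta}\lambda_l$, we obtain $\psi(A_l)\ge e^{-\zeta}(1-b^r)\lambda_l$. Thus

$$
\underline Q_l=1-e^{-\psi(A_l)}\ge\chi\lambda_l,\qquad \chi=(1-\Lambda)e^{-\zeta}(1-b^r).
$$

As $r\ge\tau/4$, we have $\chi\ge c\tau$. If all $n_l\ge\tau^{-3/4}$, then $r\ge\tau^{5/8}/4$ and $\log(1/b)\ge c\tau^{-3/4}$, so $\chi\to1$.

Finally, Proposition 1 gives $1-Q_1^\beta\le\ell_1$. Therefore

$$
e^{-a_j^-}\le\ell_1-\sum_{l\ne1,j}\underline Q_l\le\underline Q_j+(e^\zeta-\chi)\Lambda .
$$

Since $\underline Q_j\ge\chi\Lambda/N$, we conclude that $\sigma_j\le\log\big(1+N(e^\zeta/\chi-1)\big)$. ∎

**Proof of Theorem 2.** Part (ii) follows from $Q_l\ge\chi\lambda_l$ and $\sum_{l\ge2}Q_l\le e^\tau\Lambda$. The right inequality in (i) follows from Theorem 1 and Lemma 3(ii), because $M=m_1+o(1)$ at regular states.

For the left inequality, fix $\eta\in(0,\gamma/4)$ and set

$$
v=\min\Big\{J(\tau n_i,d_i),\ \min_jd_j\Big\}-4\eta .
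$$

We may assume $v>0$. We apply Lemma 4 to a two-stage sampling rule.

*Stage 1.* Sample arm 1 until $n_1\ge\tau^{-3}$. Since $\sigma_1\le\ell_1$ and $\ell_1$ is a martingale, the expected total slack is at most $\tau^{-3}\ell_1(S_0)$. This is $o(1)$, because $\ell_1(S_0)\le N\lambda(\tau^{-1/4}/2,\gamma)$.

*Stage 2.* Repeatedly sample the arm $j\ge2$ with the largest $\lambda_j$. Stop with *failure* if some posterior mean is more than $\eta$ from its value at $S_0$. Otherwise, stop with *success* once $\max_j\lambda_j\le e^{-v/\tau}$.

Until failure, the states of Stage 2 are regular with slightly wider gap bounds, and each gap has moved by at most $2\eta$. By (8), three facts hold for small $\tau$.

- Arm $i$ has $J\ge v+2\eta$. Hence $\lambda_i\le e^{-v/\tau}$, and it is never sampled.
- A sampled arm has $J\le v+\eta$ and gap at least $v+2\eta$. Hence $n_j\le1/(2\eta\tau)$, and Stage 2 takes $O(1/\tau)$ samples.
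- While some $n_l<\tau^{-3/4}$, the sampled arm has $\lambda_j\ge\lambda_l$, which forces $n_j\le C\tau^{-3/4}$. There are $O(\tau^{-3/4})$ such samples.

By Lemma 5, the total slack in Stage 2 is $O(\tau^{-3/4}\log(1/\tau))+o(1/\tau)=o(1/\tau)$.

By Kolmogorov's inequality, failure has probability at most $N\tau^{1/4}/\eta^2$. On success, $Q_i^\beta\le\ell_1\le eNe^{-v/\tau}$. Since $a_i^-\ge0$ everywhere, Lemma 4 gives $\tau a_i^-(S_0)\ge v-o(1)$. As $\eta$ is arbitrary, the inequality follows.

The formula for $1-Q_1$ follows because $\min_iJ(\tau n_i,d_i)\le\min_jd_j$. ∎

**Passing to the patient limit.** Draw in advance the *reward table*, which lists the successive rewards of every arm under $\Theta$. Given the table, only finitely many states are reachable within $T$ periods. On these states, every limit point of $Q^\beta$ obeys the bounds above. By Fatou's lemma, it suffices in Theorems 3 and 4 to analyze, conditionally on the table, an arbitrary policy obeying those bounds.

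**Proof of Theorem 3.** Fix a small $\varepsilon>0$ and let $\eta=\Delta_{\min}/8$. By the strong law, there are $K_0$ and $n_0$ such that, with probability at least $1-\varepsilon$, the table has the following properties: $|m_j|\le K_0$ at all counts, and $|m_j-\mu_j|\le\eta$ whenever $n_j\ge n_0$. Fix such a table, on which also $m_j\to\mu_j$.

Lemma 3(ii) gives, at every state,

$$
A_j\le Cn_j\big(\log(e/\tau)+\max_lm_l^2\big). \tag{9}
$$

*Step 1: No inferior arm is oversampled early.* Consider a reachable state with $n_i\ge\varepsilon/\tau$ for some $i\ge2$. Apply Lemma 4, sampling each other arm until its count is at least $\tau^{-1/4}$. The posterior means have second moments at most $K_0^2+1$. By (9), the expected total slack is $O(\tau^{-1/2}\log(1/\tau))$.

The changes in the means are independent centered normals with variance at most 1. For arms that began with $n_j<n_0$, the variance is at least $1/(2n_0)$. So with probability at least some $c>0$, all final means lie within $2\eta$ of the true means.

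In that event the final state is regular with $\gamma=\Delta_{\min}/2$, and Theorem 2 gives $a_i^-\ge c/\tau$ there. Lemma 4 then yields $Q_i\le e^{-c'/\tau}$ at the original state, for some $c'>0$.

*Step 2: The state becomes regular.* By (9), an arm with $n_j<\tau^{-1/4}$ has $Q_j\ge\exp(-\tau^{-1/3})$. Let $T_0=\lceil\exp(\tau^{-1/2})\rceil$. Together with Step 1, this shows that with probability tending to one, at time $T_0$ all $n_j\ge\tau^{-1/4}$ and all inferior arms have $n_i\le\varepsilon/\tau+1$. Every later state is then regular, with $d_j=\Delta_j+o(1)$ uniformly.

*Step 3: Counting pulls.* Suppose $s<\Delta_{\min}$, and let $\kappa_i$ solve $J(\kappa_i,\Delta_i)=s$. Explicitly, $\kappa_i=2s/\Delta_i^2$ if $s\le\Delta_i/2$, and $\kappa_i=1/(2(\Delta_i-s))$ otherwise. Take $\varepsilon<\min_i\kappa_i$. By Theorem 2, there is $c>0$ such that after $T_0$,

$$
Q_i\ge e^{-(s-c)/\tau}\ \text{ if }\tau n_i\le\kappa_i-\varepsilon,\qquad
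Q_i\le e^{-(s+c)/\tau}\ \text{ if }\tau n_i\ge\kappa_i+\varepsilon .
$$

A binomial comparison for the first inequality and a union bound for the second show that $|\tau k_i(T)-\kappa_i|\le2\varepsilon$ with probability tending to one. Since $\varepsilon$ is arbitrary, this proves (i).

For (ii), Theorem 2 gives $Q_i\ge e^{-(\Delta_i+\varepsilon)/\tau}$ at all times after $T_0$. It also gives $Q_i\le e^{-(\Delta_{\min}-2\varepsilon)/\tau}$ once $n_i\ge1/(2\varepsilon\tau)$. A binomial comparison and Markov's inequality show that $\tau\log\sum_{i\ge2}k_i(T)$ is within $3\varepsilon$ of $s-\Delta_{\min}$ with probability tending to one. ∎

## Appendix C. Proof of Theorem 4

Fix a standard two-arm instance and $\eta\in(0,1)$. Let $\pi_n$ be the DM's posterior probability of $\{\theta_1\ge\mu_1-\eta\}$ when $n_1=n$.

**Lemma 6 (Misleading samples).** *For $\delta\in(0,1)$,*

$$
\sum_{n\ge1}\mathbb E_\Theta\big[\pi_n^{-1};\ \pi_n<1-\delta\big]\le C_\delta\,\eta^{-2}\log(e/\eta).
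$$

*Moreover, the expected number of counts $n_2$ at which $m_2>\mu_2+\eta$ is at most $2/\eta^2$.*

**Proof.** We have $\pi_n=\bar\Phi(Y_n)$ with $Y_n=\sqrt n(\mu_1-\eta-m_1)$. For $w>0$, sub-Gaussianity gives

$$
\mathbb E_\Theta e^{wY_n-w^2/2}\le\exp\Big(\frac w{\sqrt n}-\frac{w^2}{2n}-w\eta\sqrt n\Big)\le e^{1/2-w\eta\sqrt n}.
$$

Whenever $\bar\Phi(y)<1-\delta$,

$$
1/\bar\Phi(y)\le C_\delta\int_1^\infty we^{wy-w^2/2}\,dw .
$$

For $y\ge1$ this holds because the integral is at least $ye^{y^2/2}$. For the remaining $y$ it holds by compactness.

So the $n$th term of the sum is at most $C_\delta e^{-b}(b^{-1}+b^{-2})$ with $b=\eta\sqrt n$. Summing over $n$ proves the first claim. The second follows by summing $\Pr_\Theta(m_2>\mu_2+\eta)\le e^{-n_2\eta^2/2}$. ∎

We also use the following *charging bound*. Arm 1 is pulled at most once while $n_1=n$. Hence, given the table, the expected number of pulls of arm 2 made while $n_1=n$ and $Q_2/Q_1\le R$ is at most $R$.

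**Proof of Theorem 4.** Choose $\delta\in(0,1/2)$ with $(1-\delta)(1-2\delta)^2=2/(2+\varepsilon)$. Put $\eta=\delta\Delta$ and $d=\Delta-2\eta$. If $d<2\tau$, the last term of the claimed bound exceeds $T\Delta$, and there is nothing to prove. Otherwise set

$$
D=\min\Big\{\frac d{2\tau},\ \frac{\log(eT/\tau)}{1-\delta}\Big\}\ge1,\qquad n_*=\frac{2D}{d^2},\qquad\lambda_*=\lambda(n_*,d).
$$

Since $\tau n_*d\le1$, Lemma 3 gives

$$
\lambda_*\le\frac{d}{2D\tau}e^{-D}\le\max\big\{e^{-d/(2\tau)},\ (eT)^{-1/(1-\delta)}\big\}\le1/e .
$$

By Lemma 6, arm 2 is pulled with $n_2<n_*$ or $m_2>\mu_2+\eta$ at most $n_*+2/\eta^2$ times in expectation. At every other state, (3) implies

$$
\log Q_2\le\mathbb E_1\log\min\{1,\lambda(n_2,\theta_1-m_2)\}\le\pi_{n_1}\log\lambda_* .
$$

The periods with $\pi_{n_1}\ge1-\delta$ contribute at most $T\lambda_*^{1-\delta}$ expected pulls. In the remaining periods $Q_2\le e^{-\pi_{n_1}}$, so $Q_2/Q_1\le1/\pi_{n_1}$. The charging bound and Lemma 6 now give

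$$
\mathbb E_\Theta k_2(T)\le n_*+\frac{C_\delta\log(e/\eta)}{\eta^2}+1+Te^{-(1-\delta)d/(2\tau)} .
$$

Multiplying by $\Delta$ proves the first claim. For the uniform bound, use $\mathcal R^\Theta(T)\le T\Delta$ when $\Delta\le\sqrt{\log(eT/\tau)/T}$, and use the first claim otherwise. ∎

## Appendix D. Proof of Theorem 5

For $\beta<1$, the next lemma replaces (3).

**Lemma 7 (No lock-in).** *Let $N=2$, $\tau\le1$, and $\eta\in(0,1)$. There is $C_0=C_0(\eta)$ with the following property. Suppose $L\ge\max\{C_0,\log(e/\tau)\}$ and $1-\beta\le\tau e^{-L}/L^2$. If a state and a level $b$ satisfy*

$$
m_2\le b,\qquad n_2\ge C_0L^3,\qquad\pi:=\Pr(\theta_1\ge b+3\eta)\ge e^{-L},
$$

*then $Q_2^\beta\le e^{-\pi/10}$.*

**Proof.** Write $a=a_1^\beta$ and $y=a_2^\beta=\psi(a)$. By (2),

$$
a-\psi(a)\le P_2a-\Big[\beta P_1y-(1-\beta)\frac{m_2-m_1}\tau\Big]. \tag{10}
$$

Let $K=\lceil4L/\eta^2\rceil$, and let $n^\circ$ be the initial value of $n_1$ plus $K$. For a state of arm 1 with $n_1\le n^\circ$, let $g$ be the predictive probability that its mean will be at least $b+2\eta$ at count $n^\circ$. Then $P_1g=g$ for $n_1<n^\circ$. For $0\le k\le K$, define

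$$
\mathcal D_k=\{n_2\ge C_0L^3,\ m_2\le b+\eta(1-k/K)\},\qquad c_k=0.4\Big(1-\frac1{2K}\Big)^k,\qquad\xi=\frac{e^{-L}}{20K}.
$$

We show by induction that

$$
y\ge c_kg-k\xi\qquad\text{at states in }\mathcal D_k\text{ with }n_1=n^\circ-k. \tag{11}
$$

*Base case.* For $k=0$, only $g=1$ needs checking. Then $m_1-m_2\ge\eta$, and $\theta_2-\theta_1$ has variance at most $2/K$. So

$$
a\le\ell_1\le\log2+e^{-K\eta^2/4}/\tau\le\log2+1/e,
$$

which gives $y\ge0.4$.

*Inductive step.* Fix a state of arm 1 with $n_1=n^\circ-k$, and put $Y=c_{k-1}g-k\xi\le0.4$. We may assume $Y>0$. Then $g\ge\xi\ge e^{-2L}$, which forces $m_1\ge b+2\eta-2\sqrt L$. So $m_2-m_1\le2\sqrt L$ on $\mathcal D_{k-1}$.

For large $C_0$ we have $3(1-\beta)\sqrt L/\tau\le\xi$. The induction hypothesis therefore shows that the bracket in (10) is at least $Y$ on $\mathcal D_{k-1}$. Hence Lemma 2 applies with $i=1$ and the constant $B=\psi(Y)$, with arm 1's state held fixed.

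Start in $\mathcal D_k$. The posterior mean of arm 2 is a Gaussian martingale with total variance $1/n_2$. It leaves $\mathcal D_{k-1}$ with probability at most $\exp(-n_2\eta^2/(2K^2))$. Also,

$$
(\mathbb Ex_1^2)^{1/2}\le\log2+(2\sqrt L+\sqrt2)/\tau\le e^{2L}.
$$

By Lemma 2 and Cauchy–Schwarz, for large $C_0$,

$$
a\le\psi(Y)+\exp\Big(2L-\frac{C_0L^3\eta^2}{4K^2}\Big)\le\psi(Y)+\frac1{4K}.
$$

Equivalently, $1-e^{-y}\ge e^{-1/(4K)}(1-e^{-Y})$. The function $1-e^{-z}$ has slope at least $1/2$ on $[0,0.4]$. Hence $y\ge(1-1/(2K))Y$, which proves (11).

*Conclusion.* The initial state lies in $\mathcal D_K$. There $c_K\ge0.2$ and $g\ge\pi-e^{-K\eta^2/2}\ge\pi-e^{-2L}$. So (11) gives

$$
y\ge0.2(\pi-e^{-2L})-e^{-L}/20\ge\pi/10.\qquad∎
$$

**Proof of Theorem 5.** Take $\eta\in(0,\Delta/8)$ small enough that $d=\Delta-2\eta$ satisfies $(1+\eta)(1-\varepsilon)\Delta\le d$. Let

$$
n_*=2(1+\eta)^2\log T/d^2.
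$$

By Lemma 6, the pulls of arm 2 with $n_2<n_*$ or $m_2>\mu_2+\eta$ number at most $n_*+O(1)$ in expectation. We show that the other pulls contribute $o(\log T)$. Call a count $n_1$ *good* if $n_1\ge\sqrt{\log T}$ and $m_1\ge\mu_1-\eta$ at that count.

*Good counts.* Proposition 1 gives $Q_2^\beta\le\ell_1\le\lambda(\bar n,d)$, where $1/\bar n=1/n_1+1/n_2$. We have $\bar n\ge\sqrt{\log T}/2$ and $\log(1/\tau)\le(\log T)^{1/4}$. So Lemma 3 gives $Q_2^\beta=o(1/\log T)$. By the charging bound, the good counts $n_1\le n_*/\eta$ contribute $o(1)$.

If $n_1>n_*/\eta$, then $\bar n\ge n':=n_*/(1+\eta)$. The choice of $\eta$ ensures $\tau n'd\le1$. Lemma 3 then gives $Q_2^\beta\le T^{-1-\eta+o(1)}$, so these periods also contribute $o(1)$.

*Other counts.* Apply Lemma 7 with $b=\mu_1-4\eta$, so that $\pi=\pi_{n_1}$. For large $T$, both $L_1=(\log T)^{1/4}$ and $L_2=\log T$ satisfy its conditions on $L$, and $n_*\ge C_0L_1^3$. Hence $Q_2^\beta/Q_1^\beta\le10/\pi_{n_1}$, except in two cases:

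(a) $\pi_{n_1}<1/T$;

(b) $\pi_{n_1}<e^{-L_1}$ and $n_2<C_0L_2^3$.

A count that is not good has $n_1<\sqrt{\log T}$ or $\pi_{n_1}<1/2$. By the charging bound and Lemma 6, the non-exceptional periods contribute $O(\sqrt{\log T})$.

Lemma 6 also gives $\Pr_\Theta(\inf_n\pi_n<p)=O(p)$ as $p\to0$. So case (a) contributes $T\cdot O(1/T)=O(1)$, and case (b) contributes $O(L_2^3e^{-L_1})=o(1)$.

Thus $\limsup\mathcal R^\Theta(T)/\log T\le2\Delta(1+\eta)^2/(\Delta-2\eta)^2$. Letting $\eta\downarrow0$ completes the proof. ∎
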